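\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\inp}[1]{\left\langle #1 \right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}

\title{Consistency of nonparametric ODE learning by summation by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trajectory of an unknown Ordinary Differential Equation (ODE) $\dot x=f(x)$ can be estimated from noisy samples by least squares, with $f$ restricted to a ball of a Reproducing Kernel Hilbert Space (RKHS). Lahouel, Wells, Rielly, Lew, Lovitz and Jedynak bounded the $L^2$ error of this estimator using covering numbers, Dudley's chaining inequality and McDiarmid's inequality. We give a short proof that needs none of these tools. One summation by parts bounds the error, for every realization of the noise, in terms of the maximum of a single random walk. Doob's inequality then gives the theorem. The proof works in every dimension, has explicit constants, allows sub-Gaussian noise, and does not require a twice differentiable kernel.
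\end{abstract}

\section{Introduction}

\subsection{Description of the problem and related works}

When the law governing a dynamical system is unknown, one can search a large space of vector fields for one whose solution passes close to the measurements. The first statistical question about such a fit is whether the fitted curve approaches the true one as measurements accumulate. Lahouel et al.\ \cite[Theorem 1]{lahouel} answered it for vector fields in an RKHS, integrated by Euler's method. With $m$ equally spaced observations and step size $h$, the squared $L^2$ error is at most of order $m^{-1/2}+h^2$, with a Gaussian tail. Their theorem also covers irregular sampling. Our purpose is to prove it by elementary means.

The proof in \cite{lahouel}, which is the only earlier one we know, treats the loss as a stochastic process indexed by the candidate trajectories. McDiarmid's inequality concentrates the largest deviation of this process around its mean. The mean is bounded by Dudley's inequality and the covering numbers of Lipschitz functions, see \cite{vershynin}. The argument is then revisited to account for the Euler scheme. Covering numbers are also used to analyze least squares over classes of ODE solutions in \cite{zhu}, and generalization of neural ODEs in \cite{marion}. Rates for other nonparametric ODE estimators appear in \cite{dai,schotz}.

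Our approach comes from total variation denoising. There, a standard way to obtain a ``slow rate'' is to compare the estimator with one competitor and to bound the noise term by duality, see \cite{wang2016,hutter,dalalyan}. On a path graph this duality is summation by parts. The closest statement is that of H\"utter and Rigollet \cite[Theorem 2 and Section 3.1]{hutter}, which gives the rate $\sqrt{(\log m)/m}$ for a penalized estimator under scalar Gaussian noise. Wang \cite{wang2026} similarly bounds the noise term in Lipschitz regression by writing a function as an integral of its gradient. To avoid the logarithm we use the maximal form of Hoeffding's inequality, which is already in \cite{hoeffding}. From \cite{lahouel} we keep the observations that the candidate fields and trajectories are uniformly Lipschitz, and the final comparison of an integral with a Riemann sum. These ideas are not ours, and we reprove each in the form needed. The contribution is to show that they suffice for the whole theorem.

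\subsection{Main contributions}

\begin{enumerate}
\item We prove a deterministic bound on the error of the estimator. The noise enters it only through the largest norm of its weighted partial sums (Proposition \ref{prop:path}).
\item We deduce the theorem of \cite{lahouel}, with explicit constants. The only results quoted without proof are the inequalities of Gr\"onwall and Doob.
\item The same proof handles all dimensions and sub-Gaussian noise, two extensions that \cite{lahouel} mentions without details. It also shows that the $\mathcal C^2$ assumption on the kernel can be removed.
\end{enumerate}

Section \ref{sec:model} sets up the model. Section \ref{sec:cons} states the theorem and explains the idea, and Section \ref{sec:disc} compares the two proofs. The proof of the theorem is in Appendix \ref{app:proof}. Appendix \ref{app:kernels} examines the constants for two kernels.

\section{Model}
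\label{sec:model}

\subsection{Background on vector-valued RKHSs}

We write $|\cdot|$ for the Euclidean norm. Let $H$ be an RKHS of functions $\RR^d\to\RR^d$ with $(d,d)$ matrix-valued kernel $K$. For $f\in H$ and $a,b,u,v\in\RR^d$, the reproducing property reads
\begin{equation}
\label{eq:repro}
a^\top f(u)=\inp{f,K(\cdot,u)a}_H,\qquad \inp{K(\cdot,u)a,K(\cdot,v)b}_H=a^\top K(u,v)b .
\end{equation}

\subsection{Notations}

A trajectory $x^*:[0,T]\to\RR^d$ is observed at fixed times $0=t_1<\dots<t_m\le T$:
\begin{equation}
y_j=x^*(t_j)+\xi_j,\qquad j=1,\dots,m .
\end{equation}
With $t_{m+1}=T$, set
\begin{equation}
w_j=t_{j+1}-t_j,\qquad S=\sum_{j=1}^m w_j^2 .
\end{equation}
The weights $w_j$ add up to $T$.

Fix $f_0\in H$ and $R,r,h>0$. A pair $(f,z_0)\in H\times\RR^d$ is \emph{admissible} if $\|f-f_0\|_H\le R$ and $|z_0|\le r$. Its \emph{Euler polygon} is the curve on $[0,T]$ that linearly interpolates the points $z_{l+1}=z_l+hf(z_l)$, with $z_l$ placed at time $lh$. Equivalently,
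\begin{equation}
\label{eq:polygon}
x(t)=z_0+\int_0^t f\big(x(\tau(s))\big)\,ds,
\end{equation}
where $\tau(s)=h\lfloor s/h\rfloor$. The exact solution of the ODE satisfies \eqref{eq:polygon} with $\tau(s)=s$.

\subsection{Regularity of the vector fields}

The kernel condition of \cite{lahouel} is that, for some $N_K>0$,
\begin{equation}
\label{eq:kernel}
K_{ii}(u,u)-2K_{ii}(u,v)+K_{ii}(v,v)\le N_K^2|u-v|^2,\qquad u,v\in\RR^d,\quad i=1,\dots,d .
\end{equation}
Let $\kappa$ be the square root of the largest eigenvalue of $K(0,0)$. Let $\ell=N_K$ if all the matrices $K(u,v)$ are diagonal, and $\ell=\sqrt d\,N_K$ otherwise. Both numbers are determined by $K$ and $N_K$.

\begin{lemma}
\label{lem:field}
If \eqref{eq:kernel} holds, then for all $f\in H$ and $u,v\in\RR^d$,
\[
|f(0)|\le\kappa\|f\|_H,\qquad |f(u)-f(v)|\le \ell\,\|f\|_H\,|u-v| .
\]
\end{lemma}

\begin{proof}
For a unit vector $a$, \eqref{eq:repro} and the Cauchy--Schwarz inequality give
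\[
|a^\top f(0)|^2\le\|f\|_H^2\;a^\top K(0,0)a,\qquad |a^\top(f(u)-f(v))|^2\le\|f\|_H^2\;a^\top Ga,
\]
where $G=K(u,u)-K(u,v)-K(v,u)+K(v,v)$. This is a Gram matrix whose diagonal entries are bounded by \eqref{eq:kernel}. Its largest eigenvalue is at most its trace, and is a diagonal entry when $G$ is diagonal. In both cases $a^\top Ga\le\ell^2|u-v|^2$.
\end{proof}

\section{Consistency of the estimator: A finite sample result}
\label{sec:cons}

As in \cite[Section 3]{lahouel}, the estimator $\hat x$ is any minimizer of
\begin{equation}
J(x)=\sum_{j=1}^m w_j\,|y_j-x(t_j)|^2
\end{equation}
among the Euler polygons of admissible pairs. Its error is $\|\hat x-x^*\|_{L^2}^2=\int_0^T|\hat x(t)-x^*(t)|^2dt$. We keep the labels of \cite{lahouel} for the assumptions.

\begin{itemize}
\item $\mathbf{A_1}$: For some admissible pair $(f^*,x_0^*)$, we have $x^*(0)=x_0^*$ and $\dot x^*=f^*(x^*)$ on $[0,T]$.
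\item $\mathbf{A_2}$: The vectors $\xi_1,\dots,\xi_m$ are independent and centered, and for some $M_\epsilon>0$ their coordinates satisfy $\EE e^{\lambda\xi_{j,i}}\le e^{\lambda^2M_\epsilon^2/2}$ for all $\lambda\in\RR$.
\item $\mathbf{A_4}$: Condition \eqref{eq:kernel} holds.
\end{itemize}

Assumption $\mathbf{A_2}$ includes centered noise with $|\xi_{j,i}|\le M_\epsilon$, for which convexity gives $\EE e^{\lambda\xi_{j,i}}\le\cosh(\lambda M_\epsilon)\le e^{\lambda^2M_\epsilon^2/2}$. We do not need assumption $\mathbf{A_3}$ of \cite{lahouel}, that $K$ is $\mathcal C^2$. Nor do the times $t_j$ have to lie on the Euler grid.

The constants are built from
\begin{equation}
\label{eq:constants}
\rho=\|f_0\|_H+R,\quad L=\ell\rho,\quad V=(\kappa\rho+Lr)e^{LT},\quad B=r+VT,\quad D=LVTe^{LT}.
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{lahouel}}]
\label{thm:main}
Suppose that $\mathbf{A_1}$, $\mathbf{A_2}$ and $\mathbf{A_4}$ hold, and let
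\[
K_1=4\sqrt2\,BM_\epsilon,\qquad K_2=K_1^{-2},\qquad K_3=TD^2,\qquad K_4=4BV .
\]
Then for every $\epsilon>0$,
\begin{equation}
\label{eq:main}
\PP\Big(\|\hat x-x^*\|_{L^2}^2\ge K_1d\sqrt S+K_3d\,h^2+K_4d\,S+\epsilon\Big)<\exp\Big(-\frac{K_2\epsilon^2}{dS}\Big).
\end{equation}
\end{theorem}

We have made three conventions of \cite{lahouel} explicit. The noise is centered, as is used there to compute the expected loss. The first observation time is $0$, since the Euler grid there starts at $t_1$ and $\hat x$ is defined on $[0,T]$. Finally, $f_0$ is fixed. The proof in \cite{lahouel} takes $f_0=0$, and in that case our constants depend only on $R,r,T,M_\epsilon,N_K$ and $K$, exactly as stated there. For other centers they also depend on $\|f_0\|_H$. Appendix \ref{app:kernels} shows that some dependence on $f_0$ is unavoidable.

Under regular sampling, $w_j=T/m$ and $S=T^2/m$. The theorem then says that, with probability greater than $1-\exp(-K_2m\epsilon^2/(dT^2))$,
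\begin{equation}
\|\hat x-x^*\|_{L^2}^2<\frac{K_1dT}{\sqrt m}+K_3d\,h^2+\frac{K_4dT^2}{m}+\epsilon .
\end{equation}

The idea of the proof is the following. The estimator fits the data at least as well as the Euler polygon $\tilde x$ of the true pair $(f^*,x_0^*)$. Expanding this inequality leaves one noise term, $\sum_jw_j\xi_j^\top g(t_j)$, where $g=\hat x-\tilde x$. The difficulty is that $g$ depends on the noise. However, $g$ is a curve of bounded length, so summation by parts bounds this term by a constant times
\begin{equation}
\label{eq:Z}
Z=\max_{1\le j\le m}|W_j|,\qquad\text{where}\quad W_j=\sum_{k=j}^m w_k\xi_k .
\end{equation}
The variable $Z$ involves neither the estimator nor the ODE. It is the maximum of one random walk, and has size $\sqrt S$ for fixed $d$.

The same reduction bounds the expected error, as in \cite[Corollary 1]{lahouel}. For this, two moments of the noise are enough.

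\begin{cor}
\label{cor:mean}
Suppose that $\mathbf{A_1}$ and $\mathbf{A_4}$ hold, and that the $\xi_j$ are independent and centered with $\EE\xi_{j,i}^2\le\sigma^2$. Then any measurable choice of $\hat x$ satisfies
\[
\EE\|\hat x-x^*\|_{L^2}^2\le 8B\sigma\sqrt{dS}+K_3h^2+K_4S .
\]
\end{cor}

\section{Discussion}
\label{sec:disc}

The original proof controls the loss uniformly over a class of functions, by an entropy estimate, chaining and a bounded differences inequality. Here the one-line estimate \eqref{eq:abel} and Doob's inequality replace all three. The deterministic part is also shorter. Applying Gr\"onwall's inequality to the speed treats exact solutions and Euler polygons together. As a result, the statistical argument is made only once, and no second derivative appears.

The proof uses minimality only through $J(\hat x)\le J(\tilde x)$. It therefore applies to any admissible polygon whose loss is within $\eta$ of the infimum, with $\eta$ added to the error bound. As in \cite{lahouel}, the theorem does not assert that the penalty algorithm proposed there reaches such a polygon. We also do not claim that the rate $m^{-1/2}$ is optimal: localized arguments give $m^{-2/3}$ in the related problem of regression under bounded variation \cite{mammen}.

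\appendix

\section{Proof of the consistency theorem}
\label{app:proof}

We use two classical inequalities.
\begin{itemize}
\item \emph{Gr\"onwall} \cite[Chapter III]{hartman}. Let $c,L\ge0$. If $\varphi\ge0$ is bounded and measurable, and $\varphi(t)\le c+L\int_0^t\varphi(s)\,ds$ on $[0,T]$, then $\varphi\le ce^{LT}$ on $[0,T]$.
\item \emph{Doob} \cite[Chapter 14]{williams}. If $Y_1,\dots,Y_m$ is a nonnegative submartingale and $c>0$, then $\PP(\max_jY_j\ge c)\le\EE Y_m/c$. For Corollary \ref{cor:mean} only, we also use $\EE\max_jY_j^2\le4\,\EE Y_m^2$.
\end{itemize}
Throughout, $\mathbf{A_1}$ and $\mathbf{A_4}$ hold, and $\tilde x$ is the Euler polygon of $(f^*,x_0^*)$.

\subsection{Trajectories and their Euler approximation}

\begin{lemma}
\label{lem:curves}
The curve $x^*$ and the Euler polygons of all admissible pairs are $V$-Lipschitz and bounded in norm by $B$. Moreover, $|\tilde x-x^*|\le Dh$ on $[0,T]$.
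\end{lemma}

\begin{proof}
Each of these curves satisfies \eqref{eq:polygon} for an admissible pair, with $0\le\tau(s)\le s$. Since $\|f\|_H\le\rho$, Lemma \ref{lem:field} shows that $f$ is $L$-Lipschitz and $|f(0)|\le\kappa\rho$. The speed $v(t)=|f(x(\tau(t)))|$ therefore satisfies
\[
v(t)\le\kappa\rho+L|x(\tau(t))|\le\kappa\rho+Lr+L\int_0^tv(s)\,ds .
\]
Gr\"onwall's inequality gives $v\le V$. Hence $x$ is $V$-Lipschitz and $|x|\le r+VT=B$.

Now take $\tau(s)=h\lfloor s/h\rfloor$, so that $|\tilde x(\tau(s))-\tilde x(s)|\le Vh$. Subtracting the equations for $\tilde x$ and $x^*$,
\[
|\tilde x(t)-x^*(t)|\le L\int_0^t|\tilde x(\tau(s))-x^*(s)|\,ds\le LVTh+L\int_0^t|\tilde x(s)-x^*(s)|\,ds .
\]
Gr\"onwall's inequality gives $|\tilde x-x^*|\le Dh$.
\end{proof}

\subsection{$L^2$ squared distance for a fixed realization of the noise}

\begin{proposition}
\label{prop:path}
For any $\xi_1,\dots,\xi_m\in\RR^d$ and any minimizer $\hat x$, with $Z$ as in \eqref{eq:Z},
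\begin{equation}
\label{eq:path}
\|\hat x-x^*\|_{L^2}^2\le 4BZ+K_3h^2+K_4S .
\end{equation}
\end{proposition}

\begin{proof}
Let $Q(x)=\sum_jw_j|x(t_j)-x^*(t_j)|^2$ and $g=\hat x-\tilde x$. Substitute $y_j=x^*(t_j)+\xi_j$ in $J(\hat x)\le J(\tilde x)$ and expand the squares:
\begin{equation}
\label{eq:basic}
Q(\hat x)\le Q(\tilde x)+2\sum_{j=1}^mw_j\xi_j^\top g(t_j).
\end{equation}
By Lemma \ref{lem:curves}, $Q(\tilde x)\le TD^2h^2=K_3h^2$ and $g$ is $2V$-Lipschitz. Also $|g(0)|\le2r$. Summing by parts,
\begin{equation}
\label{eq:abel}
\sum_{j=1}^mw_j\xi_j^\top g(t_j)=W_1^\top g(0)+\sum_{j=2}^mW_j^\top\big(g(t_j)-g(t_{j-1})\big)\le(2r+2VT)Z=2BZ .
\end{equation}
Thus $Q(\hat x)\le4BZ+K_3h^2$.

Finally, $\hat x-x^*$ is $2V$-Lipschitz and bounded by $2B$, so $|\hat x-x^*|^2$ is $8BV$-Lipschitz. Therefore
\[
\|\hat x-x^*\|_{L^2}^2-Q(\hat x)\le\sum_{j=1}^m\int_{t_j}^{t_{j+1}}8BV(t-t_j)\,dt=4BVS=K_4S .\qedhere
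\]
\end{proof}

\subsection{The maximum of the random walk}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We bound the tail of $Z$ by Hoeffding's argument \cite{hoeffding}. Fix a coordinate $i$ and a sign, and put $X_j=\pm W_{j,i}$. In the order $j=m,\dots,1$, the $X_j$ are partial sums of independent centered variables. By Jensen's inequality, $e^{\lambda X_j}$ is a submartingale in that order. For $u>0$ and $\lambda=u/(M_\epsilon^2S)$, Doob's inequality and $\mathbf{A_2}$ give
\[
\PP\Big(\max_jX_j\ge u\Big)\le e^{-\lambda u}\,\EE e^{\lambda X_1}\le e^{-\lambda u+\lambda^2M_\epsilon^2S/2}=\exp\Big(-\frac{u^2}{2M_\epsilon^2S}\Big).
\]
If $Z\ge\sqrt d\,u$, then this event occurs for one of the $2d$ choices of coordinate and sign. Taking $u=a/(4B\sqrt d)$ and recalling that $K_1^2=32B^2M_\epsilon^2$, we get
\begin{equation}
\label{eq:tail}
\PP(4BZ\ge a)\le2d\exp\Big(-\frac{a^2}{K_1^2dS}\Big),\qquad a>0 .
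\end{equation}
Choose $a=K_1d\sqrt S+\epsilon$. By Proposition \ref{prop:path} and $d\ge1$, the event in \eqref{eq:main} implies $4BZ\ge a$, whichever minimizer is used. Since $a^2\ge K_1^2d^2S+\epsilon^2$, its probability is at most
\[
2de^{-d}\exp\Big(-\frac{K_2\epsilon^2}{dS}\Big).
\]
As $2de^{-d}\le2/e<1$, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mean}]
The sequence $|W_m|,\dots,|W_1|$ is a nonnegative submartingale, so $(\EE Z)^2\le\EE Z^2\le4\,\EE|W_1|^2\le4d\sigma^2S$. Take expectations in \eqref{eq:path}.
\end{proof}

\section{Kernels and constants}
\label{app:kernels}

The following examples are not needed for the proof.

\subsection{The Gaussian kernel}

Let $K(u,v)=\exp(-|u-v|^2/(2b^2))\,I_d$ with $b>0$. Since $1-e^{-s}\le s$, condition \eqref{eq:kernel} holds with $N_K=1/b$. Then $\kappa=1$ and $\ell=1/b$, so $K_1,\dots,K_4$ do not involve $d$. More generally, for a diagonal kernel the constants depend on $K$ only through $N_K$ and $\max_iK_{ii}(0,0)$.

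\subsection{A linear kernel}

Let $\mathbf 1=(1,\dots,1)^\top$ and $K(u,v)=(u^\top v)\,\mathbf 1\mathbf 1^\top$. This kernel is smooth, and $N_K=1$. Its RKHS consists of the fields $u\mapsto(c^\top u)\mathbf 1$, with norm $|c|$. Put $q=\mathbf 1/\sqrt d$ and, for $\alpha\ge1$, take
\[
f_0(u)=f^*(u)=\alpha(q^\top u)\mathbf 1,\qquad x_0^*=q,\qquad R=r=T=h=M_\epsilon=m=1,\qquad\xi_1=0 .
\]
Then $x^*(t)=e^{\alpha\sqrt d\,t}q$, while every admissible polygon is bounded by $1+(\alpha+1)\sqrt d$. The error thus grows exponentially in $\alpha\sqrt d$. On the other hand, any inequality of the form \eqref{eq:main}, with $\epsilon=1$, forces it to be less than $(K_1+K_3+K_4)d+1$.

Letting $\alpha\to\infty$ shows that no valid constants can be independent of $f_0$. Letting $d\to\infty$ with $\alpha=1$ shows that, for general non-diagonal kernels, their dependence on $K$ must include its size $d$. Both dependences in \eqref{eq:constants} are therefore required by the statement itself.

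\end{document}
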